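# Failure times of the pseudo-Bayes density estimator when the power of the likelihood tends to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean of the pseudo-posterior distribution obtained by raising the likelihood to a non-random power $\alpha_n<1$ with $\alpha_n\to1$. The sampling distribution is non-atomic and belongs to the Kullback-Leibler support of the prior. For each sequence of powers, we characterize the sets of sample sizes along which some prior makes this estimator inconsistent. For $1-\alpha_n=n^{-c}/2$ these are the sets of density zero. For $1-\alpha_n=n^{-\ln n}/2$ there is a prior under which the total variation error tends to one almost surely along the whole sequence, although every constant power in $(0,1]$ gives a consistent posterior. The latter example can be realized with normal data and a prior on finite location mixtures of normal densities. Two sharp results are then proved for priors with concentration rate $n^{-\beta/2}$, $0<\beta<1$. If $1-\alpha_n=\exp\{-n^\gamma\}$, the worst Cesàro mean of the squared Hellinger risk has order $\min\{1,n^{\gamma-\beta}\}$. If it is only known that $1-\alpha_n\asymp n^{-c}$, Cesàro consistency is guaranteed if and only if $\beta>\min\{c,1/3\}$.

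## 1. Introduction

The data $X_1,X_2,\ldots$ are independent draws from a non-atomic law $P_0$ on a Polish space $\mathcal X$, with density $f_0$ relative to a σ-finite measure $\lambda$. A prior $\pi$ is placed on the set $\mathcal F$ of all $\lambda$-densities. We write $d_H(f,g)^2=\int(\sqrt f-\sqrt g)^2\,d\lambda$ and $d_{TV}(f,g)=\frac12\|f-g\|_1$, and denote the Kullback-Leibler divergence by $K(f\|g)$. Recall that
$$\tfrac12d_H^2\le d_{TV}\le d_H\le K^{1/2}.\tag{1.1}$$
Let $K_\eta=\{f:K(f_0\|f)<\eta\}$. The support condition $P_0\in\mathcal S_K(\pi)$ means that $\pi(K_\eta)>0$ for all $\eta>0$.

Put $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$. For $\alpha\in(0,1]$, the pseudo-posterior $Q_n^\alpha$ and the pseudo-Bayes estimator $\hat f_n^\alpha$ are defined by
$$Z_n(\alpha)=\int R_n^\alpha\,d\pi,\qquad dQ_n^\alpha=\frac{R_n^\alpha\,d\pi}{Z_n(\alpha)},\qquad \hat f_n^\alpha=\int f\,dQ_n^\alpha(f).$$
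A sequence of such distributions is *consistent* if the mass it gives to each Hellinger ball centered at $f_0$ tends to one almost surely.

A *schedule* is a non-random sequence $\alpha_n\in[1/2,1)$ with $\alpha_n\to1$. Given a schedule, set
$$\delta_n=1-\alpha_n,\qquad \tilde f_n=\hat f_n^{\alpha_n},\qquad r_n=\mathrm E_0K(f_0\|\tilde f_n),\qquad \mathcal R_N=\frac1N\sum_{n\le N}\mathrm E_0\,d_H(f_0,\tilde f_n)^2 .$$
The estimator is *Cesàro consistent* if $\mathcal R_N\to0$.

Two guarantees are known to follow from the support condition alone. For constant $\alpha<1$, both $Q_n^\alpha$ and $\hat f_n^\alpha$ are consistent; see Walker and Hjort (2001) for $\alpha=1/2$ and Scricciolo (2001, Theorem 2.3 and Proposition 2.4) in general. For $\alpha=1$ the posterior can be inconsistent, as shown by Barron *et al.* (1999, §3.5), but its mean is still Cesàro consistent (Barron, 1987).

Scricciolo (2001) proposed to approach the true posterior through a schedule. Theorem 4.2 of that paper asserts that consistency is retained for every schedule, and its final section asks whether a suitable schedule can improve the rate. The assertion is incorrect, see Remark 2 below. The general bounds now available are those of Zhang (2006), Bhattacharya *et al.* (2019) and L'Huillier *et al.* (2023). They contain a factor $1/(1-\alpha)$, and the last authors point to the example of Barron *et al.* (1999) as evidence that more than prior mass is needed as $\alpha_n\to1$. That example, however, concerns the posterior, and its Bayes estimator is Cesàro consistent. Under concentration assumptions, McLatchie *et al.* (2024) show that the power has a vanishing effect on prediction. One might therefore expect $\tilde f_n$ to keep at least Cesàro consistency, which holds for every constant power.

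We show that it does not, and determine how much is lost. Theorem 2.2 gives, for an arbitrary schedule, a necessary and sufficient condition on a set $S\subseteq\mathbb N$ for the existence of a prior with $P_0\in\mathcal S_K(\pi)$ under which $\tilde f_n$ fails along $S$. When failure is possible, the total variation error can be made to tend in probability to its largest value while the true posterior remains consistent. For some increasing schedules, and for some oscillating schedules that converge arbitrarily slowly, one can take $S=\mathbb N$. To our knowledge, neither such a characterization nor a failure of Cesàro consistency in this setting has been obtained before.

Our upper bounds start from the chain rule argument of Barron (1987). Its extension to *non-increasing* powers is standard in sequential prediction, see de Rooij *et al.* (2014), and Balsubramani (2026) expresses the effect of changing the power as a drift term in an exact regret identity. A schedule must move in the opposite direction. We use concavity of the log-normalizer in the power, and show that this property accounts for all the restrictions on the failure times.

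The lower bounds borrow from Barron *et al.* (1999) the idea of many oscillating densities whose average likelihood imitates that of $f_0$. We combine it with the linear algebra of threshold secret sharing, due to Blakley (1979) and Shamir (1979).

Section 2 contains the characterization, and Section 3 evaluates it for monotone schedules. Section 4 deals with rates and Section 5 with normal mixtures. Section 6 collects some comments. The construction of the prior and an inequality for concave functions are given in the appendices.

## 2. Consistency results

Let $\mathcal V$ be the class of non-negative, non-decreasing, concave functions on $[0,\infty)$. It is closed under pointwise infima. Each $W\in\mathcal V$ has at each $x>0$ a *tangent*, that is, an affine majorant equal to $W$ at $x$. The slope and the intercept of a tangent are non-negative.

**Definition 2.1.** Fix a schedule and a set $S\subseteq\mathbb N$. Put $V_1=0$, and let $V_{n+1}$ be the least $W\in\mathcal V$ such that
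$$W\ge V_n,\qquad W(\delta_n)\ge V_n(\delta_n)+\mathbf 1_S(n).\tag{2.1}$$
Set $v_N(S)=\sup_xV_{N+1}(x)$. The set $S$ is *negligible* for the schedule if $v_N(S)=o(N)$.

Since $v_N(S)\le|S\cap[1,N]|$, sets of density zero are negligible for every schedule.

*Remark 1.* Recursion (2.1) is the dynamic program of a gambling problem in the sense of Dubins and Savage (1965). A gambler with a non-negative fortune makes fair or unfavorable bets at times $N,N-1,\ldots,1$. He scores a point at time $n\in S$ if his fortune then equals $\delta_n$. His best expected score, over all initial fortunes, is $v_N(S)$. This interpretation is not used in the proofs.

**Theorem 2.2.** *For any schedule and any infinite set $S\subseteq\mathbb N$, the following are equivalent.*

(a) *$S$ is negligible.*

(b) *There is a prior with $P_0\in\mathcal S_K(\pi)$ and $\liminf_{n\in S}r_n>0$.*

(c) *There is a discrete prior with $P_0\in\mathcal S_K(\pi)$ such that the true posterior $Q_n^1$ is consistent and*
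$$d_{TV}(f_0,\tilde f_n)\to1\quad\text{in probability as }n\to\infty\text{ in }S.$$

*If $\delta_n\ln n\to0$, the convergence in* (c) *can be taken to be almost sure.*

For the prior in (c), $Q_n^\alpha$ is also consistent for every constant $\alpha\in(0,1)$, since this only requires the support condition.

Two preliminary results are needed. Define the non-decreasing sequence
$$L_n=\inf_{\eta>0}\{n\eta-\ln\pi(K_\eta)\}.$$
The support condition implies $L_n=o(n)$.

**Lemma 2.3.** *If $P_0\in\mathcal S_K(\pi)$, there are $G_n\in\mathcal V$ such that*
$$G_n\le4L_n,\qquad G_{n+1}\ge G_n,\qquad G_{n+1}(\delta_n)\ge G_n(\delta_n)+r_n .\tag{2.2}$$

*Proof.* Let $F_n(x)=-\mathrm E_0\ln Z_n(1-x)$ for $0\le x<1$. Since $\mathrm E_0Z_n(\alpha)\le1$, we have $F_n\ge0$. Jensen's inequality gives
$$\ln Z_n(\alpha)\ge\ln\pi(K_\eta)+\alpha\int\ln R_n\,d\pi(\cdot\,|K_\eta).$$
Taking expectations yields $F_n\le L_n$. By Hölder's inequality, $F_n$ is concave.

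Next,
$$\frac{Z_{n+1}(\alpha)}{Z_n(\alpha)}=\int\Big(\frac f{f_0}(X_{n+1})\Big)^\alpha dQ_n^\alpha\le\Big(\frac{\hat f_n^\alpha}{f_0}(X_{n+1})\Big)^\alpha,$$
so that
$$F_{n+1}(x)-F_n(x)\ge(1-x)\,\mathrm E_0K(f_0\|\hat f_n^{1-x})\ge0.\tag{2.3}$$

A concave function on $[0,1)$ with values in $[0,L_n]$ has all its difference quotients on $[0,1/2]$ bounded below by $-2L_n$. Hence
$$G_n(x)=2F_n(x\wedge\tfrac12)+4L_n\,(x\wedge\tfrac12)$$
belongs to $\mathcal V$. Now (2.2) follows from (2.3), the monotonicity of $L_n$ and $\alpha_n\ge1/2$. □

The second result converts a family of affine functions into a prior. Write $I_k=\{2^k,\ldots,2^{k+1}-1\}$ and $S_k=S\cap I_k$. As in Scricciolo (2001, §5.1), let $M(t)$ be the set of $f$ for which $\ln(f_0/f)$ has mean and variance less than $t$ under $P_0$.

**Proposition 2.4.** *Let $T_k>0$ satisfy $T_k=o(2^k)$ and $\theta T_k\le T_{k+1}\le2T_k$ for some $\theta>1$. Let $q_k\ge2$ be non-decreasing powers of two. Suppose that, for all large $k$, there are $\zeta_k\in(0,1]$ and functions $\ell_n(x)=a_n+s_nx$, $n\in S_k$, with $a_n,s_n\ge0$, such that for each $n\in S_k$,*
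$$\max\{\ell_n(\delta_n),\,2^k\delta_n\ln q_k\}\le T_k,\tag{2.4}$$
$$\sum_{m\in S_k,\ m>n}\exp\{\ell_n(\delta_n)-\ell_m(\delta_n)\}\le\zeta_k.\tag{2.5}$$
*Then there are a discrete prior $\pi$, with $\pi(\{f_0\})=0$, and a constant $C$ such that the following hold.*

(i) *For large $k$, $\pi(M(C2^{-k}T_k))\ge e^{-CT_k}$, and $Z_n(\alpha)\ge e^{-CT_k}$ for all $n\in I_k$ and $\alpha\in(0,1]$. In particular, $P_0\in\mathcal S_K(\pi)$.*

(ii) *$Q_n^1$ is consistent.*

(iii) *For large $k$ and all $n\in S_k$,*
$$P_0^n\Big(d_{TV}(f_0,\tilde f_n)<1-6\zeta_k-\frac1{q_k}-\frac1n\Big)\le\frac6{q_{k-1}}+\frac1{n^2}.$$

*Proof.* See Appendix A. □

*Proof of Theorem 2.2.* By (1.1), (c) implies (b).

Assume (b), so that $r_n\ge c>0$ for all $n\in S$ with $n\ge n_0$. We claim that $V_n\le n_0+G_n/c$ for $n\ge n_0$. This holds at $n_0$. If it holds at $n$, then $W=n_0+G_{n+1}/c$ satisfies (2.1) by Lemma 2.3, so it holds at $n+1$. Thus $v_N(S)\le n_0+4L_{N+1}/c=o(N)$, which is (a).

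Assume (a). Then $\eta_k=2^{-k}\{1+v_{2^{k+1}}(S)\}$ tends to zero, and we consider only $k$ so large that $\eta_k<1$. For $n\in S_k$, let $\psi_n$ be a tangent of $V_n$ at $\delta_n$. If $m>n$ also belongs to $S_k$, then
$$\psi_m(\delta_n)\ge V_m(\delta_n)\ge V_{n+1}(\delta_n)\ge\psi_n(\delta_n)+1.$$
Define $\ell_n=2\ln(1/\eta_k)\,\psi_n+\eta_kn$. The sum in (2.5) is at most $\eta_k^2\sum_{i\ge1}e^{-i\eta_k}\le\eta_k$, so we may take $\zeta_k=\eta_k$. Moreover, $\ell_n(\delta_n)\le2^{k+1}\eta_k\ln(e/\eta_k)$.

Choose $q_k\uparrow\infty$ so slowly that
$$t_k=\max\Big\{2\eta_k\ln(e/\eta_k),\ \max_{n\in I_k}\delta_n\ln q_k\Big\}\to0.$$
If $\delta_n\ln n\to0$, take $q_k=4^k$. Put $\tau_k=\max\{\sup_{j\ge k}t_j,\frac34\tau_{k-1}\}$, omitting the second term at the first index. Then $\tau_k\downarrow0$, and $T_k=2^k\tau_k$ satisfies the hypotheses of Proposition 2.4 with $\theta=3/2$. This proves (c).

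When $q_k=4^k$, the probabilities in (iii) are $O(n^{-2})$, and the Borel-Cantelli lemma gives almost sure convergence. □

**Corollary 2.5.** *The estimator $\tilde f_n$ is Cesàro consistent for every prior with $P_0\in\mathcal S_K(\pi)$ if and only if every negligible set has density zero.*

*Proof.* Suppose $\mathcal R_N\not\to0$. Since $d_H^2\le2$, the set $\{n:\mathrm E_0d_H(f_0,\tilde f_n)^2\ge c\}$ has positive upper density for some $c>0$. It satisfies (b), so it is negligible. Conversely, (c) applied to a negligible set of positive upper density gives a prior with $\mathcal R_N\not\to0$. □

*Remark 2.* Consistency of $Q_n^{\alpha_n}$ implies that of its mean. Taking any infinite $S$ of density zero, we see that the conclusion of Theorem 4.2 of Scricciolo (2001) fails, for a suitable prior, under every schedule. The faulty step is inequality (4.3) there. It would keep $1-\int f^\alpha g^{1-\alpha}\,d\lambda$ away from zero as $\alpha\to1$ whenever $f\ne g$, whereas this quantity tends to zero for any two positive densities.

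## 3. Limiting behavior along monotone schedules

For non-decreasing powers the recursion can be solved. Put
$$\sigma_N(S)=\sum_{n\in S,\ n\le N}\frac{\delta_N}{\delta_n}.$$

**Theorem 3.1.** *Let $\alpha_n$ be non-decreasing. Then $v_N(S)=\max_{m\le N}\sigma_m(S)$, so $S$ is negligible if and only if $\sigma_N(S)=o(N)$. Furthermore, if $P_0\in\mathcal S_K(\pi)$,*
$$\sum_{n\le N}\frac{\delta_N}{\delta_n}\,r_n\le4L_{N+1}.\tag{3.1}$$

*Proof.* For $W\in\mathcal V$, the ratio $W(x)/x$ is non-increasing. Suppose that $W_n\in\mathcal V$ and $W_{n+1}(\delta_n)\ge W_n(\delta_n)+\Delta_n$ for all $n$. Since $\delta_n\le\delta_{n-1}$,
$$\frac{W_{n+1}(\delta_n)}{\delta_n}\ge\frac{W_n(\delta_{n-1})}{\delta_{n-1}}+\frac{\Delta_n}{\delta_n},\qquad n\ge2.$$
Hence $W_{N+1}(\delta_N)\ge\sum_{n\le N}\Delta_n\delta_N/\delta_n$. The choice $W_n=G_n$ gives (3.1). The choice $W_n=V_n$ gives $v_N(S)\ge v_m(S)\ge\sigma_m(S)$ for $m\le N$.

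For the reverse inequality, fix $N$ and let
$$W_n(x)=\min\Big\{x\sum_{m\in S,\ m<n}\delta_m^{-1},\ \max_{m\le N}\sigma_m(S)\Big\}.$$
These functions belong to $\mathcal V$ and increase with $n$. For $n\le N$, $W_{n+1}(\delta_n)=\sigma_n(S)=W_n(\delta_n)+\mathbf 1_S(n)$. By induction, $V_{N+1}\le W_{N+1}$. □

**Corollary 3.2.** *Let $\alpha_n$ be non-decreasing.*

(a) *If $\inf_n\delta_{2n}/\delta_n>0$, the negligible sets are exactly those of density zero. Hence the support condition implies Cesàro consistency.*

(b) *There is a prior with $P_0\in\mathcal S_K(\pi)$ and $d_{TV}(f_0,\tilde f_n)\to1$ almost surely if and only if*
$$\delta_N/\delta_{\lfloor uN\rfloor}\to0\quad\text{for every }u\in(0,1).\tag{3.2}$$
*This prior can be chosen so that $Q_n^\alpha$ is consistent for every constant $\alpha\in(0,1]$.*

*Proof.* If $\delta_{2n}\ge c\,\delta_n$ for all $n$, then $\sigma_N(S)\ge c\,|S\cap[N/2,N]|$. This proves (a).

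For (b), note that, for large $N$,
$$(1-u)\frac{\delta_N}{\delta_{\lfloor uN\rfloor}}\le\frac{\sigma_N(\mathbb N)}N\le\frac{\delta_N}{\delta_{\lfloor uN\rfloor}}+1-u+\frac1N.$$
So $\mathbb N$ is negligible if and only if (3.2) holds. Together with monotonicity, (3.2) implies $\delta_n=O(1/n)$, and the almost sure part of Theorem 2.2 applies. □

For instance, $\delta_n=n^{-c}/2$ falls under (a) for every $c>0$, while $\delta_n=n^{-\ln n}/2$ falls under (b).

## 4. Convergence rate of $\hat f_n^{\alpha_n}$

For $\beta\in(0,1)$, let $\Pi_\beta$ be the class of priors such that, for some constant $C$ and all large $n$,
$$\pi(M(Cn^{-\beta}))\ge\exp\{-Cn^{1-\beta}\}.$$
This is the usual prior mass condition for the Hellinger rate $n^{-\beta/2}$. It implies $P_0\in\mathcal S_K(\pi)$ and $L_n\lesssim n^{1-\beta}$. Implied constants may depend on the prior and on the schedule. If $T_k$ is a constant multiple of $2^{k(1-\beta)}$, the prior of Proposition 2.4 belongs to $\Pi_\beta$.

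For a constant power in $[1/2,1]$, summing (2.3) shows that the Cesàro risk is $O(N^{-\beta})$. The first theorem gives the exact cost of a fast approach to one.

**Theorem 4.1.** *Let $\beta\in(0,1)$, $\gamma>0$ and $\delta_n=\exp\{-n^\gamma\}$. For every $\pi\in\Pi_\beta$,*
$$\mathcal R_N\lesssim\min\{1,N^{\gamma-\beta}\},$$
*and for some $\pi\in\Pi_\beta$ the reverse bound also holds. If $\gamma>\beta$, the latter prior can be chosen so that $d_{TV}(f_0,\tilde f_n)\to1$ almost surely.*

*Proof.* For the upper bound we may assume $\gamma<\beta$. If $m-m^{1-\gamma}\le n\le m$, then $m^\gamma-n^\gamma\le m^\gamma(1-n/m)\le1$. By (3.1), the sum of $r_n$ over this window is at most $4eL_{m+1}$. The block $I_k$ is covered by at most $2^{k\gamma}+1$ windows with $m\in I_k$. Hence $\sum_{n\in I_k}r_n\lesssim2^{k(1-\beta+\gamma)}$, and it remains to sum over $k$.

For the lower bound, let $h_k=\lceil2^{k(\beta-\gamma)}\rceil$ and $S_k=\{2^k+ih_k:i\ge0\}\cap I_k$. Take
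$$T_k=\frac{10}\gamma\,2^{k(1-\beta)},\qquad q_k=4^k,\qquad\ell_n(x)=\frac{T_kx}{\delta_n}.$$
Then (2.4) holds for large $k$. Put $\xi_k=h_k2^{k(\gamma-\beta)}\ge1$. For $n$ and $m=n+ih_k$ in $S_k$, with $i\ge1$,
$$\ell_m(\delta_n)-\ell_n(\delta_n)\ge T_k(m^\gamma-n^\gamma)\ge T_k\,\frac\gamma2\,ih_k2^{k(\gamma-1)}=5i\xi_k.$$
So (2.5) holds with $\zeta_k=1/(e^{5\xi_k}-1)<0.01$.

Proposition 2.4 gives $\pi\in\Pi_\beta$ with $\mathrm E_0d_H(f_0,\tilde f_n)^2\ge1/2$ for all large $n\in S$. The lower bound follows because $|S_k|\ge2^{k-1}\min\{1,2^{k(\gamma-\beta)}\}$. If $\gamma>\beta$, then $S=\mathbb N$ and $\zeta_k\to0$, so the Borel-Cantelli lemma gives the last assertion. □

For $\delta_n=n^{-c}/2$, inequality (3.1) applied to each block gives $\mathcal R_N\lesssim N^{-\beta}$, whatever the value of $c>0$. This guarantee is lost if $\delta_n$ may oscillate within a bounded factor of $n^{-c}$, and a new threshold appears.

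**Theorem 4.2.** *Let $\beta\in(0,1)$, $c>0$ and $\beta_*=\min\{c,1/3\}$.*

(a) *For every schedule with $\delta_n\asymp n^{-c}$ and every $\pi\in\Pi_\beta$, $\mathcal R_N\lesssim N^{\beta_*-\beta}$. In particular, $\tilde f_n$ is Cesàro consistent if $\beta>\beta_*$.*

(b) *If $\beta\le\beta_*$, there are a schedule with $\delta_n\asymp n^{-c}$ and a prior $\pi\in\Pi_\beta$ such that $\liminf_n\mathrm E_0d_H(f_0,\tilde f_n)^2>0$. If $\beta<\beta_*$, they can be chosen so that $d_{TV}(f_0,\tilde f_n)\to1$ almost surely.*

*Proof.* (a) There is $\kappa$, independent of $k$, such that the values $\delta_n$, $n\in I_k$, lie in an interval $[d_k,\kappa d_k]$. By (2.2) and Lemma B.1,
$$\sum_{n\in I_k}r_n^{3/2}\le(2\kappa+8)\,(4L_{2^{k+1}})^{3/2}.$$
Hölder's inequality gives $\sum_{n\in I_k}r_n\lesssim2^{k/3}L_{2^{k+1}}$, whence $\mathcal R_N\lesssim N^{1/3-\beta}$.

The bound $\mathcal R_N\lesssim N^{c-\beta}$ follows from the standard argument of Zhang (2006), which we recall. By Hölder's inequality,
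$$\mathrm E_0R_n(f)^{\alpha_n}\le\Big(\int\sqrt{ff_0}\,d\lambda\Big)^{2n\delta_n}\le e^{-n\delta_nd_H(f_0,f)^2}.$$
By convexity of $d_H^2$ and Jensen's inequality,
$$n\delta_n\,d_H(f_0,\tilde f_n)^2\le\ln\int e^{n\delta_nd_H(f_0,f)^2}R_n(f)^{\alpha_n}\,d\pi(f)-\ln Z_n(\alpha_n).$$
The right-hand side has expectation at most $F_n(\delta_n)\le L_n$. Thus $\mathrm E_0d_H(f_0,\tilde f_n)^2\lesssim n^{c-\beta}$.

(b) Let $p=\lceil2^{k/3}\rceil$ and $d_k=2^{-kc-2}$. Write $n\in I_k$ as $2^k+ip+j$, with $i\ge0$ and $0\le j<p$. Take $S=\mathbb N$ and, for $B_k\ge3$ to be chosen, define
$$\delta_n=d_k\Big(1+\frac jp\Big),\qquad\ell_n(x)=B_k\Big\{i+(p+j)^2+2p(p-j)\frac x{d_k}\Big\}.\tag{4.1}$$
If $m\in I_k$ has coordinates $(i',j')$, then
$$\ell_m(\delta_n)=B_k\{i'+(j'-j)^2+4p^2-(p-j)^2\}.$$
In particular, $\ell_n(\delta_n)\le B_k(2^k/p+4p^2)\le17B_k2^{2k/3}$.

For $m>n$ we have $i'\ge i$ and $(i',j')\ne(i,j)$. With $y=e^{-B_k}$, the sum in (2.5) is therefore at most
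$$\sum_{a\ge0}\sum_{b\in\mathbb Z}y^{a+b^2}-1\le\frac{1+y}{(1-y)^2}-1\le4y.$$

Take $\zeta_k=4e^{-B_k}$ and $T_k=85\cdot2^{k(1-\beta)}$. If $\beta\le\beta_*$, condition (2.4) holds with $B_k=5$ and $q_k=16$. Proposition 2.4 then gives $d_{TV}(f_0,\tilde f_n)\ge3/4$ with probability at least $1/2$, for all large $n$. If $\beta<\beta_*$, condition (2.4) holds for large $k$ with $B_k=k$ and $q_k=4^k$, and almost sure convergence follows. □

*Remark 3.* In (4.1), let $d_k\in(0,1/4]$ be any sequence tending to zero. Take $B_k=k$, and choose $q_k\uparrow\infty$ and $T_k=o(2^k)$ as in the proof of Theorem 2.2. Then (c) of that theorem holds with $S=\mathbb N$. Without monotonicity, therefore, no requirement that $\alpha_n$ converge slowly can ensure Cesàro consistency under the support condition alone.

## 5. Location mixtures of normal densities

The densities of Appendix A are irregular, but the example can be moved into any sufficiently rich model.

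**Theorem 5.1.** *Let $\mathcal M\subseteq\mathcal F$ be $L_1$-dense and contain densities $h_j\ne f_0$ with $K(f_0\|h_j)\to0$. Then Theorem 2.2, including its almost sure part, remains true if the prior in* (c) *is required to be concentrated on $\mathcal M$.*

*Proof.* Let $S$ be negligible and let $\pi$ be the prior constructed in the proof of Theorem 2.2. It gives masses $p_i$ to densities $f_i\ne f_0$, $i\ge1$. By Proposition 2.4(i), there is a non-negative sequence $U_n=o(n)$ such that $Z_n(\alpha)\ge e^{-U_n}$ for all large $n$ and all $\alpha\in(0,1]$.

If $d_H(f_i,g)\le d_H(f_0,f_i)/2$, then
$$\mathrm E_0|R_n(f_i)-R_n(g)|^{1/2}\le\min\big\{(n\|f_i-g\|_1)^{1/2},\ 2e^{-nd_H(f_0,f_i)^2/8}\big\}.$$
The second bound is below $2^{-i-1}n^{-3}e^{-U_n}$ for all but finitely many $n$. Hence we can choose $g_i\in\mathcal M$, with $\|f_i-g_i\|_1\le1/i$, for which the expectation is at most $2^{-i-1}n^{-3}e^{-U_n}$ for every $n$.

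Likewise, $\mathrm E_0R_n(h_j)^{1/2}$ decays exponentially in $n$. So there is $p_j'\in(0,2^{-j})$ such that $\mathrm E_0\{p'_jR_n(h_j)\}^{1/2}\le2^{-j-1}n^{-3}e^{-U_n}$ for every $n$.

Let $\pi'$ give masses proportional to $p_i$ and $p_j'$ to $g_i$ and $h_j$, respectively. Then $P_0\in\mathcal S_K(\pi')$. By Markov's inequality and the Borel-Cantelli lemma, almost surely for large $n$,
$$\sum_i|R_n(f_i)-R_n(g_i)|^{1/2}+\sum_j\{p_j'R_n(h_j)\}^{1/2}\le e^{-U_n}/n .$$
Every term is then at most one. Since $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$, it follows that, for all $\alpha\in[1/2,1]$,
$$\sum_ip_i|R_n(f_i)^\alpha-R_n(g_i)^\alpha|+\sum_jp_j'R_n(h_j)^\alpha\le Z_n(\alpha)/n .$$
The two pseudo-posteriors, viewed as distributions on the indices, thus differ by at most $2/n$ in $\ell_1$-norm.

For fixed $i$, $R_n(f_i)$ is eventually exponentially small by the strong law. So $Q_n^\alpha(\{f_i\})\to0$, and hence $\sum_iQ_n^\alpha(\{f_i\})\|f_i-g_i\|_1\to0$, almost surely and uniformly in $\alpha\in[1/2,1]$. The two pseudo-posteriors can therefore be coupled so that the mean $L_1$-distance between their draws tends to zero in the same sense. The choices $\alpha=1$ and $\alpha=\alpha_n$ transfer both conclusions of (c) to $\pi'$. □

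Let $\phi_\sigma$ be the centered normal density with standard deviation $\sigma$. The mixtures $\phi_\sigma*F$, with $\sigma>0$ and $F$ finitely supported, are $L_1$-dense among the densities on $\mathbb R$. Taking $h_j=\phi_1(\cdot-1/j)$ gives the following example.

**Corollary 5.2.** *Let $f_0=\phi_1$ and $\alpha_n=1-n^{-\ln n}/2$. There is a prior on finite location mixtures of normal densities, not depending on $n$ and with $P_0\in\mathcal S_K(\pi)$, such that $Q_n^\alpha$ is consistent for every constant $\alpha\in(0,1]$, while $\|\hat f_n^{\alpha_n}-f_0\|_1\to2$ almost surely.*

## 6. Discussion

At a constant power, every prediction error increases the single quantity $F_n(1-\alpha)$, which is at most $L_n=o(n)$. Under a schedule, the errors raise the function $F_n$ at different points, and concavity is the only general link between these points that restricts the failure times. Theorem 2.2 thus identifies exactly along which sets of sample sizes the estimator can fail under the support condition.

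Our priors depend on $P_0$ and on the schedule. They show the limits of general theorems and need not describe priors in common use. In Corollary 5.2, $F$ and $\sigma$ need not be independent a priori, and nothing is asserted about Dirichlet process mixtures. We have not determined whether the condition $\delta_n\ln n\to0$ can be removed from the almost sure part of Theorem 2.2, and we have not treated data-dependent powers.

## Appendix A. Construction of the prior

As $P_0$ is non-atomic, every finite set is the range of a measurable map on $\mathcal X$ that is uniformly distributed under $P_0$. No independence between different such maps will be needed.

Let $\mathbb F_q$ be the field with $q$ elements. A hyperplane is a linear subspace of codimension one. The space $\mathbb F_q^{D+1}$ has at most $2q^D$ hyperplanes. The fraction of them that contain a given subspace of dimension $\rho\le D$ is
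$$\frac{q^{D+1-\rho}-1}{q^{D+1}-1}\in\big[\tfrac12q^{-\rho},\,q^{-\rho}\big].\tag{A.1}$$

The prior has two kinds of components. The first kind, called *guards*, lie close to $f_0$. They carry the true posterior but are suppressed by the schedule.

**Lemma A.1.** *Given a schedule, $\epsilon\in(0,1/2]$ and $D\in\mathbb N$, there is a finitely supported prior $\mu$ such that:*

(a) *every $f$ in its support satisfies $f\ne f_0$, $f\ge(1-\epsilon)f_0$ and $f\in M(2\epsilon)$;*

(b) *$\int R_n\,d\mu\ge1/2$ for $n\le D$;*

(c) *$\mathrm E_0\big[1\wedge\int R_n^{\alpha_n}\,d\mu\big]\le2e^{-n\epsilon/16}$ for every $n$.*

*Proof.* Let $n_1=4(D+1)/\epsilon$. Choose a power of two $q$ so large that
$$(\ln q)^2/q<\epsilon,\qquad2q^{-\epsilon/4}\le e^{-1},\qquad q^{-\delta_n}\le\epsilon/4\quad\text{for all }n\le n_1.$$
Let $u:\mathcal X\to\mathbb F_q^{D+1}$ be uniform under $P_0$. Let $\mu$ be the law of
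$$f_H=f_0\,\big(1-\epsilon+\epsilon q\,\mathbf 1\{u\in H\}\big),$$
where $H$ is a uniformly chosen hyperplane.

The mean of $\ln(f_0/f_H)$ is at most $-\ln(1-\epsilon)<2\epsilon$. Its second moment is at most $\ln^2(1-\epsilon)+(\ln q)^2/q<2\epsilon$. This proves (a).

Expanding the product,
$$\int R_n\,d\mu=\sum_{I\subseteq\{1,\ldots,n\}}\epsilon^{|I|}(1-\epsilon)^{n-|I|}\,q^{|I|}\,\mu\{H:u(X_i)\in H\text{ for all }i\in I\}.\tag{A.2}$$
So (b) follows from (A.1).

If $n\le n_1$, then
$$\mathrm E_0(f_H/f_0)^{\alpha_n}\le(1-\epsilon)^{1/2}+q^{-\delta_n}\le1-\epsilon/4,$$
which gives (c).

Let $n>n_1$. The terms of (A.2) with $|I|<\epsilon n/2$ have total expectation $\Pr\{\mathrm{Bin}(n,\epsilon)<\epsilon n/2\}\le e^{-n\epsilon/8}$, by Chernoff's bound. The other terms vanish unless some hyperplane contains at least $\epsilon n/2$ of the vectors $u(X_i)$. This has probability at most
$$q^{D+1}2^nq^{-\epsilon n/2}\le(2q^{-\epsilon/4})^n\le e^{-n}.$$
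Hence $\mathrm E_0[1\wedge\int R_n\,d\mu]\le2e^{-n\epsilon/8}$. By Jensen's inequality, $1\wedge\int R_n^{\alpha_n}d\mu\le(1\wedge\int R_n\,d\mu)^{1/2}$, and (c) follows. □

The components of the second kind, called *traps*, are indexed by $m\in S$. With high probability, the first $m$ observations determine a hyperplane on which trap $m$ then puts all its predictive mass, and the next observation eliminates the trap. The function $\ell_m$ fixes the prior weight of the trap and the penalty it suffers from tempering.

*Proof of Proposition 2.4.* Fix $\Lambda$ with $(\Lambda-3)\theta\ge\Lambda+6$. Only blocks with $k\ge k_0$ are used, where $k_0$ is sufficiently large. Since $T_k$ grows geometrically, $e^{-T_k}$ decays faster than every power of $2^{-k}$. In particular, we may assume $\sum_{k\ge k_0}(2^k+1)e^{-T_k}\le1$.

*Step 1: the prior.* Let $\mu_k$ be the guard of Lemma A.1 with $D=2^{k+2}$ and
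$$\epsilon=\epsilon_k=16(\Lambda+7)2^{-k}T_k.$$
The sequence $\epsilon_k$ is non-increasing and tends to zero. Give $\mu_k$ the weight $e^{-(\Lambda-2)T_k}$.

For $m\in S_k$, write $q=q_k$ and choose a rational number $b_m=J/J'\ge1$ with
$$2^{-k}s_m\le\ln b_m\le2^{-k}(s_m+1).\tag{A.3}$$
Take a map, uniform under $P_0$,
$$(u_m,c_m,y_m):\mathcal X\to\mathbb F_q^{m+1}\times\{1,\ldots,m^5\}\times\{1,\ldots,J\}.$$
Choose, uniformly and independently, a hyperplane $H$ and subsets $A_1,\ldots,A_{m^5}$ of $\{1,\ldots,J\}$, each of size $J'$. The trap $\pi_m$ is the law of the density
$$x\mapsto f_0(x)\,q\,b_m\,\mathbf 1\{u_m(x)\in H,\ y_m(x)\in A_{c_m(x)}\}.$$
Give it the weight $w_m=\exp\{-\Lambda T_k-2^{-k}ma_m\}$.

Let $\pi$ be the normalized weighted sum of all guards and traps. It is discrete and has no atom at $f_0$. The total weight is at most one, so normalization only increases prior masses. It does not affect pseudo-posteriors, and we work with the unnormalized weights below.

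By Lemma A.1(a), $\pi(M(2\epsilon_k))\ge e^{-\Lambda T_k}$. Also, for $n\in I_k$ and $\alpha\in(0,1]$,
$$Z_n(\alpha)\ge e^{-\Lambda T_k}(1-\epsilon_k)^n\ge e^{-CT_k}.$$
This proves (i).

*Step 2: general position.* For $n\in I_k$, let $E_n$ be the event that both of the following hold.

- For every trap $m\ge n$, the vectors $u_m(X_1),\ldots,u_m(X_n)$ are linearly independent and the values $c_m(X_1),\ldots,c_m(X_n)$ are distinct.
- For every trap $m<n$, the vectors $u_m(X_1),\ldots,u_m(X_n)$ span the whole space.

Consider a trap $m\ge n$, whose field size satisfies $q\ge q_k$. Linear dependence has probability at most $\sum_{i=0}^{n-1}q^{i-m-1}\le2q_k^{n-m-2}$. These bounds sum over $m\ge n$ to at most $2/q_k$. A repeated value of $c_m$ has probability at most $n^2/(2m^5)$, and these bounds sum to at most $1/(4n^2)$ for large $n$.

For a trap $m<n$ with field size $q$, a union bound over hyperplanes shows that failure to span has probability at most $2q^{m-n}$. The sum over $n/2\le m<n$ is at most $4/q_{k-1}$. The sum over $m<n/2$ is at most $4\cdot2^{-n/2}$. Thus, for large $n$,
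$$P_0^n(E_n^c)\le\frac6{q_{k-1}}+\frac1{2n^2}.\tag{A.4}$$

*Step 3: traps in the current block.* Let $n\in S_k$ and suppose that $E_n$ occurs. Write $z_m=w_m\int R_n^{\alpha_n}d\pi_m$. Then $z_m=0$ for $m<n$.

For $m\in S_k$ with $m\ge n$, the constraints $y_m(X_i)\in A_{c_m(X_i)}$, $i\le n$, involve distinct sets. They hold jointly with $\pi_m$-probability $b_m^{-n}$. By (A.1),
$$\tfrac12w_m(q_kb_m)^{-n\delta_n}\le z_m\le w_m(q_kb_m)^{-n\delta_n}.$$

Put $\nu=2^{-k}n\in[1,2)$ and $\omega=e^{-\Lambda T_k}q_k^{-n\delta_n}$. Using (A.3), $\nu\delta_n\le1$ and (2.4), we get
$$z_n\ge\frac{\omega}{2e}\,e^{-\nu\ell_n(\delta_n)}\ge\frac16e^{-(\Lambda+4)T_k}.\tag{A.5}$$
For $m>n$ in $S_k$ we have $2^{-k}ma_m\ge\nu a_m$, so $z_m\le\omega e^{-\nu\ell_m(\delta_n)}$. Each term of (2.5) is at most one and $\nu\ge1$. Therefore
$$\sum_{m\in S_k,\ m>n}z_m\le6\zeta_kz_n.\tag{A.6}$$

*Step 4: the other components.* Let $Y_n$ be the contribution to $Z_n(\alpha_n)$ of all guards and of the traps in blocks $j>k$. We use $\mathrm E_0R_n^{\alpha_n}\le1$ for the components with $j>k$, and Lemma A.1(c) for the guards with $j\le k$. For large $k$,
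$$\begin{aligned}\mathrm E_0[1\wedge Y_n]&\le\sum_{j>k}(2^j+1)e^{-(\Lambda-2)T_j}+2ke^{-n\epsilon_k/16}\\&\le e^{-(\Lambda-3)T_{k+1}}+2ke^{-(\Lambda+7)T_k}\le2e^{-(\Lambda+6)T_k}.\end{aligned}$$
So $Y_n\le e^{-(\Lambda+5)T_k}$, except with probability at most $2e^{-T_k}\le1/(2n^2)$. When this bound and $E_n$ both hold, (A.5) gives $Y_n\le6e^{-T_k}z_n\le z_n/n$. By (A.6), trap $n$ then carries at least $1-6\zeta_k-1/n$ of the mass of $Q_n^{\alpha_n}$.

On $E_n$, the vectors $u_n(X_1),\ldots,u_n(X_n)$ span a hyperplane $H_n$ of $\mathbb F_{q_k}^{n+1}$. Every density of trap $n$ with positive likelihood is supported on $\{u_n\in H_n\}$, a set of $P_0$-probability $1/q_k$. Hence
$$d_{TV}(f_0,\tilde f_n)\ge1-6\zeta_k-\frac1n-\frac1{q_k}.$$
Together with (A.4), this proves (iii).

*Step 5: the true posterior.* Let $n\in I_k$. Lemma A.1(b), applied to $\mu_{k-1}$, gives
$$Z_n(1)\ge\tfrac12e^{-(\Lambda-2)T_{k-1}}=e^{-o(n)}.\tag{A.7}$$
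By the summable bound $4\cdot2^{-n/2}$ of Step 2, almost surely for large $n$ all traps $m<n/2$ have zero likelihood. The remaining traps have total weight at most $\sum_{j\ge k-1}2^je^{-\Lambda T_j}\le e^{-(\Lambda-1)T_{k-1}}$. By Markov's inequality and the Borel-Cantelli lemma, their contribution to $Z_n(1)$ is eventually at most $n^2e^{-(\Lambda-1)T_{k-1}}$. The posterior mass of all traps is thus eventually at most $2n^2e^{-T_{k-1}}$, which tends to zero.

The densities of guard $j$ are within total variation distance $\epsilon_j$ of $f_0$. So only finitely many guard densities lie outside a given Hellinger ball centered at $f_0$. By the strong law, each of them eventually has an exponentially small likelihood ratio, and by (A.7) their posterior mass tends to zero almost surely. This proves (ii). □

## Appendix B. Results on concave functions

The proof below measures the growth of a concave function together with that of its conjugate. Pairing a convex cap with its dual is a familiar device in polytope approximation, see Arya *et al.* (2012).

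**Lemma B.1.** *Let $g_1\le\cdots\le g_{N+1}$ be functions in $\mathcal V$ bounded by $L$. Let $x_1,\ldots,x_N\in[d,\kappa d]$, where $d>0$ and $\kappa\ge1$. Then*
$$\sum_{n\le N}\{g_{n+1}(x_n)-g_n(x_n)\}^{3/2}\le(2\kappa+8)L^{3/2}.$$

*Proof.* The case $L=0$ is trivial, so by scaling we may assume $d=L=1$. For $g\in\mathcal V$ bounded by one and $s\ge0$, put $g^*(s)=\sup_{y\ge0}\{g(y)-sy\}\in[0,1]$, and let
$$\Phi(g)=2\int_0^{\kappa+1}g(y)\,dy+4\int_0^{3/2}g^*(s)\,ds .$$
Both integrals are monotone in $g$, and $0\le\Phi\le2\kappa+8$. By telescoping, it suffices to prove that
$$\Phi(\bar g)-\Phi(g)\ge\Delta^{3/2}$$
whenever $g\le\bar g\le1$ belong to $\mathcal V$, $x\in[1,\kappa]$ and $\Delta=\bar g(x)-g(x)>0$.

Let $w=\sqrt\Delta\le1$, and let $\psi$ be a tangent of $g$ at $x$. Its slope $s_0$ lies in $[0,1]$, because $\psi(0)\ge0$, $\psi(x)\le1$ and $x\ge1$. The function $h=\bar g-\psi$ is concave, with $h(x)=\Delta$ and $h\le\bar g-g$.

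Suppose that $h(x-w)\ge0$ or $h(x+w)\ge0$. Concavity gives $\int_0^{\kappa+1}(\bar g-g)\,dy\ge\Delta w/2$, and the claim follows.

Otherwise, concavity gives $h(y)\le\Delta-w|y-x|$ for $|y-x|\ge w$. Moreover, $g-\psi\le\min\{0,h\}$. For $s\in[s_0,s_0+w/2]$ and every $y\ge0$, considering separately $|y-x|\le w$ and $|y-x|>w$, we obtain
$$g(y)-sy\le g(x)-sx+\min\{0,h(y)\}+\tfrac w2|y-x|\le g(x)-sx+\tfrac\Delta2.$$
On the other hand, $\bar g^*(s)\ge g(x)-sx+\Delta$. Hence $\int_0^{3/2}(\bar g^*-g^*)\,ds\ge\Delta w/4$, and the claim follows again. □
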